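# Surplus Factors in Composite Quantile Factor Models: Exact Overfitting and a Localization Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**: What does a composite quantile factor model do with a factor that it does not need? We show that the answer depends on the shape of the panel. In wide panels, a surplus factor is a leading principal component of the quantile scores, and we find the exact amount by which it lowers the objective function. In long panels, it can attach itself to a bounded number of series and make their fitted quantiles inconsistent, even under Gaussian errors. When the errors have no mean, this happens at every aspect ratio. The main tool is an Eckart–Young inequality for the composite check loss. For Gaussian errors and the usual quantile grids it is sharp: $j$ factors can remove the loss of exactly $j$ independent series. In this setting, we obtain the exact minimal penalty for selecting the number of factors whenever there are at least as many series as time points.

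## 1 Introduction

The number of factors in a panel is rarely known, so most analyses fit too many at some stage. For principal component analysis (PCA), the consequences are well understood. Under independent light-tailed errors, the surplus eigenvalues lie at the edge of the noise spectrum, a fact that Onatski (2010) used to select the number of factors. The surplus eigenvectors are spread over all series (Liao et al., 2026).

Much less is known under the check loss. Chen et al. (2021) introduced the quantile factor model (QFM) at a single level. Park and Oh (2025) proposed the data-adaptive factor model (DAFM), in which several levels share their factors but keep separate loadings; see also Chen and Feng (2025). The theory of QFM and DAFM shows that a surplus factor lowers the objective function by $O_p(1/\min(N,T))$. Their information criteria therefore use a penalty of strictly larger order, as does the recent extension by Liu (2026). These results give neither the constant nor a description of the surplus factor.

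Two uses of a surplus factor compete in DAFM. It can make small adjustments to all series, where the loss is nearly quadratic. Alternatively, it can copy one series. Because the loadings vary across levels, all fitted quantiles of that series can then collapse onto the observations, much as in a Heywood (1931) case. Both uses gain an amount of order $1/N$, and a quadratic expansion cannot see the second.

We analyze this competition in the location-shift model. First, we bound the loss that arbitrary factors can remove from finitely many independent series. Second, we bound the gain from surplus factors on both sides, and the bounds coincide above an explicit aspect ratio. Third, we prove that the surplus factors are spectral above this ratio and localized below a second one. Finally, we determine how small the penalty of the information criterion can be. The results include QFM as the case of one level. Proofs are collected in the supplement.

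## 2 The model and its overfitted estimator

### 2.1 Location-shift model

Fix levels $0<\tau_1<\dots<\tau_K<1$ and positive weights $w_k$, and let $\rho_k(u)=(\tau_k-1\{u\le0\})u$. We observe $X_{it}=\mu_{it}+\epsilon_{it}$ for $i\le N$ and $t\le T$.

**Assumption 1.**

(a) The $\epsilon_{it}$ are i.i.d. copies of $\epsilon$, which has a positive, continuously differentiable density $h$ and $\tau_k$-quantile $q_k$.

(b) $\mu_{it}+q_k=\lambda_{k,i}^{0\prime}f_t^0$ for nonrandom, uniformly bounded vectors in $\mathbb R^r$. Moreover, $F^{0\prime}F^0/T=I_r$, and the smallest eigenvalue of $N^{-1}\sum_{k,i}\lambda^0_{k,i}\lambda_{k,i}^{0\prime}$ is bounded away from zero.

(c) Either the column space $V_0$ of $F^0=[f_1^0,\dots,f_T^0]'$ contains the constant vector, or $K=1$, $\tau_1=1/2$ and $\epsilon$ is symmetric about zero.

(d) $N,T\to\infty$ with $N/T\to\gamma\in(0,\infty)$.

Part (c) follows from (b) when $K\ge2$. As in Park and Oh (2025), the constant counts as a factor. Their $\ell$-factor estimator, with balls of radius $R$ as parameter sets, attains
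$$
M_\ell=\min\Big\{\frac1{NT}\sum_{k,i,t}w_k\rho_k(X_{it}-\lambda_{k,i}'f_t):\ \frac{F'F}{T}=I_\ell,\ \|f_t\|\le R,\ \|\lambda_{k,i}\|\le R\Big\}.
$$
For fixed $j\ge1$, we study the gain per surplus factor,
$$
D_j=N(M_r-M_{r+j})/j .
$$
Throughout, $\|\cdot\|$ is the Frobenius norm and "w.p.a.1" means with probability approaching one. "For large $R$" means for each fixed $R$ above a threshold that does not depend on $N$ or $T$.

### 2.2 Two uses of a surplus factor

Let $h_k=h(q_k)$ and $\psi_{k,it}=\tau_k-1\{\epsilon_{it}\le q_k\}$. The score matrix $\mathbf S\in\mathbb R^{KN\times T}$ has entries $\sqrt{w_k/h_k}\,\psi_{k,it}$. The $K$ scores of one observation have covariance matrix $\Sigma$, where
$$
\Sigma_{kl}=\sqrt{\frac{w_kw_l}{h_kh_l}}\,\{\min(\tau_k,\tau_l)-\tau_k\tau_l\}.
$$
Denote its eigenvalues by $c_1\ge\dots\ge c_K$. The loss of one series at its true quantiles is $L=\sum_kw_kE\rho_k(\epsilon-q_k)\in(0,\infty]$. Define
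$$
v(x)=\frac x2\Big(1+\gamma\sum_k\frac{c_k}{x-c_k}\Big),\qquad v_{\rm pc}=\min_{x>c_1}v(x),\qquad v_{\rm copy}=L+\frac\gamma2\operatorname{tr}\Sigma .
$$
The number $2v_{\rm pc}$ is the upper edge of the limiting spectrum of $\mathbf S'\mathbf S/T$. We will show that $v_{\rm pc}$ is gained by a leading principal component of $\mathbf S$, and that $v_{\rm copy}$ is gained by copying one series and regressing the others on it.

## 3 Theoretical properties of surplus factors

### 3.1 An Eckart–Young inequality

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z_k=\Phi^{-1}(\tau_k)$. We call $\kappa>0$ a *Gaussian slope* if $\epsilon$ can be coupled with $W\sim N(0,1)$ so that $\{\epsilon\le q_k\}=\{W\le z_k\}$ a.s. for all $k$, and $\chi(w)=E[\epsilon\mid W=w]$ is $\kappa$-Lipschitz. Given such a $\kappa$, put
$$
J=\max_y\sum_kw_k\phi(z_k-y),\qquad B=\kappa J.
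$$
The *standard Gaussian design* is the case where $\epsilon\sim N(0,\sigma^2)$, $\tau_k=(k-1/2)/K$, and $w_k$ is a non-increasing function of $|\tau_k-1/2|$. It covers the median, and the grid $0.1,0.3,\dots,0.9$ of Park and Oh (2025) with uniform or density weights.

**Proposition 1.** *(a) If $E|\epsilon|<\infty$, a Gaussian slope exists. (b) In the standard Gaussian design, $\kappa=\sigma$ gives $B=L$, and $L<c_1<2L$.*

**Theorem 1 (Eckart–Young inequality).** *Suppose that $E|\epsilon|<\infty$. Let $\epsilon_1,\dots,\epsilon_m$ be independent copies of $\epsilon$, and let $g\sim N(0,I_n)$ be independent of them. Let $Z\in\mathbb R^j$ be a bounded random vector that may depend on these variables in any way. For all $a_{k,i}\in\mathbb R$, $b_{k,i}\in\mathbb R^j$ and $b_0\in\mathbb R^{j\times n}$,*
$$
\sum_{i=1}^m\Big\{L-\sum_kw_kE\rho_k(\epsilon_i-a_{k,i}-b_{k,i}'Z)\Big\}+B\,E\big(\|g\|^2-\|g-b_0'Z\|^2\big)\le jB.
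$$

**Remark 1.** For $b_0=0$, truncation extends the inequality to integrable $Z$. If $B=L$ and $m\ge j$, equality is attained by $Z=(\epsilon_1,\dots,\epsilon_j)$. Thus no nonlinear combination of the series does better than copying $j$ of them. We also have $B=L$ at the median for any normal scale mixture $\epsilon=\sigma W$ with $E\sigma<\infty$, by taking $\kappa=E\sigma$.

**Remark 2.** The proof steers dual variables by a Brownian motion projected away from $Z$. This borrows from the constrained walks of Lovett and Meka (2015) and from stochastic localization (Eldan, 2013). The Gaussian median case is a mean-width analogue of Vaaler's (1979) theorem on sections of the cube, and we claim no priority for that special case.

### 3.2 The gain from surplus factors

Define
$$
\bar v=\min\{v(x):x>c_1,\ x\ge2B\},\qquad \gamma_1=\Big\{\sum_k\frac{c_k^2}{(2B-c_k)^2}\Big\}^{-1},
$$
with $\gamma_1=0$ if $2B\le c_1$. Since $v$ is strictly convex, the sign of $v'(2B)$ shows that $\bar v=v_{\rm pc}$ exactly when $\gamma\ge\gamma_1$.

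**Theorem 2 (Overfitting constant).** *Suppose that Assumption 1 holds, and fix $j\ge1$ and $\delta>0$. If $E|\epsilon|<\infty$, then for large $R$, w.p.a.1,*
$$
\max(v_{\rm pc},v_{\rm copy})-\delta\le D_j\le\bar v+\delta .
$$
*In particular, $|D_j-v_{\rm pc}|\le\delta$ when $\gamma\ge\gamma_1$. If $E|\epsilon|=\infty$, then for large $R$, $D_j\ge1/\delta$ w.p.a.1.*

**Remark 3.** In the standard Gaussian design, $c_1>L=B$ implies $\gamma_1<1$. The constant is therefore exact whenever $N\ge T$. It is also exact in the limit $\gamma\to0$, where both bounds tend to $L$. There, the quadratic approximation would predict the smaller value $c_1/2$.

### 3.3 Localization

Consider a global minimizer with $r+j$ factors. Its factor space contains at least $j$ directions orthogonal to $V_0$. We call any such directions $\hat Z_1,\dots,\hat Z_j$, normalized by $\hat Z'\hat Z=TI_j$, the *surplus factors*. The largest overfit of a single series is
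$$
\mathcal H=\max_i\frac1T\sum_{k,t}w_k\big\{\rho_k(\epsilon_{it}-q_k)-\rho_k(X_{it}-\hat\lambda_{k,i}'\hat f_t)\big\}.
$$

**Theorem 3 (Two regimes).** *Suppose that Assumption 1 holds.*

*(a) Let $E|\epsilon|<\infty$, $\gamma>\gamma_1$ and $\delta>0$. For large $R$, w.p.a.1, $\mathcal H\le\delta$ and $\|\mathbf S\hat Z_a\|^2/T^2\ge2v_{\rm pc}-\delta$ for every $a\le j$.*

*(b) Let $v_{\rm copy}>v_{\rm pc}$. For large $R$, there is $c>0$ such that, w.p.a.1,*
$$
\mathcal H\ge c\quad\text{and}\quad\max_i\frac1T\sum_{k,t}(\hat\lambda_{k,i}'\hat f_t-\lambda_{k,i}^{0\prime}f_t^0)^2\ge c.
$$

**Remark 4.** As a function of $\gamma$, $v_{\rm pc}-\frac\gamma2\operatorname{tr}\Sigma$ increases from $c_1/2$ to infinity. Hence (b) applies on an interval $(0,\gamma_0)$, which is nonempty exactly when $L>c_1/2$. This holds in the standard Gaussian design. If $E|\epsilon|=\infty$, then $\gamma_0=\infty$. Average convergence rates do not reveal this failure, because only a bounded number of series have errors of this size.

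## 4 Factor number estimation

For fixed $s>r$ and $p>0$, consider
$$
\hat r=\operatorname*{argmin}_{1\le\ell\le s}\ \{M_\ell+\ell p/N\}.
$$
This is the information criterion of Chen et al. (2021) and Park and Oh (2025), whose theorems require $p\to\infty$.

**Theorem 4 (Minimal penalty).** *Suppose that Assumption 1 holds. If $E|\epsilon|<\infty$ and $p>\bar v$, then $P(\hat r=r)\to1$ for large $R$. If $p<\max(v_{\rm pc},v_{\rm copy})$, then $P(\hat r>r)\to1$ for large $R$.*

**Remark 5.** For $\gamma\ge\gamma_1$, the threshold is exactly $p=v_{\rm pc}$. In the standard Gaussian design, $\bar v/L$ does not depend on $\sigma$, and $M_s$ estimates $L$ consistently by Lemma B.1(a). The penalty can then be computed from the data.

## 5 Numerical illustration

Take standard normal errors, levels $0.1,0.3,\dots,0.9$ and $w_k=1/5$. Then $L\approx0.289$ and $(c_k)\approx(0.312,0.114,0.069,0.046,0.030)$, which gives $\gamma_0\approx0.17$ and $\gamma_1\approx0.68$. The table evaluates the formulas above. The bounds of Theorem 2 are furthest apart near $\gamma_0$, where they differ by about 10%.

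| $\gamma$ | 0.05 | 0.17 | 0.5 | 1 | 1.5 |
|---|---|---|---|---|---|
| $v_{\rm copy}/L$ | 1.05 | 1.17 | 1.49 | 1.99 | 2.48 |
| $v_{\rm pc}/L$ | 0.84 | 1.17 | 1.84 | 2.68 | 3.44 |
| $\bar v/L$ | 1.08 | 1.29 | 1.85 | 2.68 | 3.44 |

## 6 Concluding remarks

A surplus composite quantile factor behaves like a principal component in wide panels and can produce a Heywood case in long ones. Several questions remain open. We have only bracketed the gain for $\gamma<\gamma_1$, and we have not located the change of regime within $[\gamma_0,\gamma_1]$. The results concern global minimizers, which an alternating algorithm need not find. Heteroskedastic or dependent errors would require a different analysis of the score matrix.

---

# Supplementary material

## A Proof of Theorem 1 and Proposition 1

**Proof of Theorem 1.** *Step 1: Brownian embedding.* Draw each $W_i$ from its conditional law given $\epsilon_i$, using fresh randomness. Then draw a Brownian motion $\mathcal B$ in $\mathbb R^{m+n}$ conditionally on
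$$
W_i=\sqrt2\int_0^\infty e^{-u}d\mathcal B_i,\qquad g_a=\int_0^\infty e^{-u/2}d\mathcal B_{m+a}.
$$
Its filtration satisfies $E[\epsilon_i\mid\mathcal F_\infty]=\chi(W_i)$. Let $W_i(u)=E[W_i\mid\mathcal F_u]$. By martingale representation, $dE[Z\mid\mathcal F_u]=\zeta_u'd\mathcal B_u$ with $\zeta_u\in\mathbb R^{(m+n)\times j}$. Let $\Pi_u$ be the orthogonal projection onto the column space of $\zeta_u$, with diagonal entries $\pi_i(u)\in[0,1]$. Then $\sum_{i\le m+n}\pi_i\le j$.

*Step 2: dual variables.* Put $d\tilde{\mathcal B}=(I-\Pi)d\mathcal B$, so that $d[\tilde{\mathcal B}_i]=d[\tilde{\mathcal B}_i,\mathcal B_i]=(1-\pi_i)du$. Solve
$$
dY_{k,i}=(1-\pi_i)Y_{k,i}\,du-\sqrt2\,d\tilde{\mathcal B}_i,\qquad Y_{k,i}(0)=z_k.
$$
The solution is $Y_{k,i}=e^{A_i}(z_k-\eta_i)$, where $A_i(u)=\int_0^u(1-\pi_i)\ge0$ and the process $\eta_i$ does not depend on $k$. Consequently,
$$
\sum_kw_k\phi(Y_{k,i})\le\sum_kw_k\phi(z_k-\eta_i)\le J.\tag{A.1}
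$$
Itô's formula gives $d\Phi(Y_{k,i})=-\sqrt2\phi(Y_{k,i})d\tilde{\mathcal B}_i$. This bounded martingale converges to some $p_{k,i}\in[0,1]$ with mean $\tau_k$. Since $(I-\Pi)\zeta=0$, the limit is uncorrelated with $Z$. Using $\rho_k(x)\ge(\tau_k-p_{k,i})x$, we get
$$
E\rho_k(\epsilon_i-a_{k,i}-b_{k,i}'Z)\ge E[(\tau_k-p_{k,i})\chi(W_i)].
$$
Also, $E\rho_k(\epsilon_i-q_k)=E[(\tau_k-1\{W_i\le z_k\})\chi(W_i)]$. The gain for series $i$ at level $k$ is therefore at most
$$
E[p_{k,i}\chi(W_i)]-E[1\{W_i\le z_k\}\chi(W_i)].\tag{A.2}
$$

*Step 3: the cost of the projection.* To bound (A.2), we may mollify $\chi$, which preserves $|\chi'|\le\kappa$. Let
$$
\Psi(u,w,y)=\int_{-\infty}^y\chi(w+e^{-u}z)\phi(z)\,dz,\qquad \omega=e^{-u}\chi'(w+e^{-u}y)\phi(y).
$$
Integration by parts and differentiation give
$$
\Psi_u+e^{-2u}\Psi_{ww}=\omega,\qquad y\Psi_y+\Psi_{yy}=\omega,\qquad e^{-u}\Psi_{wy}=\omega .
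$$
Hence $\Psi(u,W_i(u),Y_{k,i}(u))$ has drift $\omega+(1-\pi_i)(\omega-2\omega)=\pi_i\omega$. Its martingale part is square integrable on finite intervals. It starts at the second term of (A.2) and converges in $L^1$ to $p_{k,i}\chi(W_i)$, because $|\Psi-\chi(w)\Phi(y)|\le\kappa e^{-u}$. Summing over $k$ and using (A.1), the $i$th summand in the theorem is at most
$$
B\,E\int_0^\infty\pi_i(u)e^{-u}du.
$$

*Step 4: summation.* Let $b$ be the $a$th column of $b_0$. Since $|(\zeta b)_{m+a}|\le\pi_{m+a}^{1/2}\|\zeta b\|$, the Itô isometry yields
$$
E[g_a^2-(g_a-b'Z)^2]\le E\int_0^\infty\{2e^{-u/2}(\zeta b)_{m+a}-\|\zeta b\|^2\}du\le E\int_0^\infty\pi_{m+a}e^{-u}du.
$$
Adding the bounds and using $\sum_i\pi_i\le j$ completes the proof. ∎

**Proof of Proposition 1.** (a) Write $\epsilon=\chi_0(W')$ with $W'\sim N(0,1)$ and $\chi_0$ increasing and continuously differentiable. Let $\vartheta:\mathbb R\to[0,1]$ be Lipschitz, equal to zero on $[z_1,z_K]$ and to one outside $[z_1-1,z_K+1]$. Given $W\sim N(0,1)$, set $W'=W$ with probability $1-\vartheta(W)$. Otherwise, draw $W'$ from the density proportional to $\vartheta\phi$ on the same side of $[z_1,z_K]$. Then $W'$ is standard normal and $\chi=(1-\vartheta)\chi_0+\vartheta e_\pm$, with one finite constant $e_\pm$ on each side. This function is Lipschitz.

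(b) By scaling, let $\sigma=1$, so that $L=\sum_kw_k\phi(z_k)$. Symmetry and Chebyshev's sum inequality give
$$
\sum_kw_k\phi(z_k-y)=e^{-y^2/2}\sum_kw_k\phi(z_k)\cosh(yz_k)\le Le^{-y^2/2}\frac1K\sum_k\cosh(yz_k).
$$
The function $\tau\mapsto\cosh(y\Phi^{-1}(\tau))$ is convex, so its midpoint average is at most its integral $e^{y^2/2}$. Thus $J=L$.

Next, $c_1$ is the maximum over $b\ne0$ of $\operatorname{Var}(\sum_kw_kb_k\psi_k)/\sum_kw_kb_k^2\phi(z_k)$. Taking $b_k=1$ gives $c_1>L$, because $\sum_kw_k\psi_k$ is nonlinear in $\epsilon$ and has covariance $L$ with it.

For the upper bound, run Step 2 with $\Pi=0$. Then $Y_k(u)=e^u(z_k-W(u))$ and $E\phi(Y_k(u))=e^{-u}\phi(z_k)$, and (A.1) is a.s. strict for each $u>0$. By the Cauchy–Schwarz inequality,
$$
\operatorname{Var}\Big(\sum_kw_kb_k\psi_k\Big)=2E\int_0^\infty\Big(\sum_kw_kb_k\phi(Y_k)\Big)^2du<2L\sum_kw_kb_k^2\phi(z_k).\qquad∎
$$

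## B Proof of Theorem 2

Stack the fitted quantiles into $\Theta=\Lambda F'\in\mathbb R^{KN\times T}$. A subscript $i$ denotes the $K$ rows of series $i$. An array is feasible with $\ell$ factors exactly when its rows have norm at most $R\sqrt T$ and lie in an $\ell$-dimensional space $V$ whose projection satisfies $T(P_V)_{tt}\le R^2$ for all $t$.

Fix $s\ge r+j$. For large $R$, the true array $\Theta^0$ is feasible for $r\le\ell\le s$. Indeed, an extreme point of $[-1,1]^T\cap V^\perp$ has at least $T-\dim V$ coordinates equal to $\pm1$, and such points can be appended successively to $V_0$.

For $\Delta=\Theta-\Theta^0$, define
$$
G(\Delta)=\sum_iG_i(\Delta_i)=\sum_{i,k,t}w_k\{\rho_k(\epsilon_{it}-q_k)-\rho_k(\epsilon_{it}-q_k-\Delta_{k,it})\},
$$
$$
Q(\Delta)=\sum_{i,k,t}w_k\big(\psi_{k,it}\Delta_{k,it}-\tfrac12h_k\Delta_{k,it}^2\big).
$$
Then $jTD_j$ is the difference between the maxima of $G$ with $r+j$ and $r$ factors. Each $G_i$ is $C\sqrt T$-Lipschitz. Constants $c,C$ may depend on $R$ unless stated otherwise.

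Let $\mathcal Z$ be the set of $Z\in\mathbb R^{T\times j}$ with $Z'Z=TI_j$ and rows of norm at most $R$. We use the standard fact that an $N\times T$ matrix with independent, centered, bounded entries has operator norm at most $C\sqrt T$, in mean and w.p.a.1. It applies to $\mathbf S$ level by level.

**Lemma B.1.** *(a) W.p.a.1, $G(\Delta)\le CT-c\|\Delta\|^2$ for all feasible arrays with at most $s$ factors.*

*(b) Given $C_1,\delta>0$, there is $\varepsilon>0$ such that, w.p.a.1, $|G(\Delta)-Q(\Delta)|\le\delta T$ for all $\Delta$ with rank at most $C_1$, $\|\Delta\|^2\le C_1T$ and entries bounded by $\varepsilon$.*

*Proof.* By Hoeffding's inequality, $G-EG$ and $Q-EQ$ have sub-Gaussian increments in $\|\cdot\|$. Arrays of bounded rank and norm at most $u$ have $\eta u$-nets of log-size $CT\log(C/\eta)$ (Candès and Plan, 2011, Lemma 3.1). Chaining bounds $G-EG$ on this set by $Cu\sqrt T$, except with probability $2e^{-T}$. Since $h>0$ and feasible arrays are bounded, $EG(\Delta)\le-c\|\Delta\|^2$. A union bound over dyadic $u\in[\sqrt T,CT]$ gives (a).

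For (b), the $(k,i,t)$ term of $Q-G$ is
$$
w_k\int_0^{\Delta_{k,it}}\big(1\{\epsilon_{it}\le q_k+x\}-1\{\epsilon_{it}\le q_k\}-h_kx\big)dx.
$$
It is $O(\varepsilon)$, and its mean and variance are $O(|\Delta_{k,it}|^3)$. Thus $|E(Q-G)|\le C\varepsilon T$. By chaining, the centered process oscillates by at most $CT\eta\sqrt{\log(C/\eta)}$ over distances $\eta\sqrt T$, w.p.a.1. Choose $\eta$ to make this less than $\delta T/3$. At each point of an $\eta\sqrt T$-net, Bernstein's inequality bounds the probability of a deviation $\delta T/3$ by $2\exp(-c_\delta T/\varepsilon)$. A union bound finishes the proof for small $\varepsilon$. ∎

For $j=1$, the next lemma follows from the Sudakov–Fernique inequality. For $j>1$, it rests on the symmetry of overlaps under the identities of Ghirlanda and Guerra (1998), established by Panchenko (2018). An asymptotic matrix Gordon inequality based on this idea appears in arXiv:2612.20278. We give a short direct proof of the case that we need.

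**Lemma B.2.** *Given $C_2,\delta>0$, there is $\eta>0$ such that the following holds for large $T$. Let $\Omega\succeq0$. Consider at most $e^{C_2T}$ pairs $(Y,Z)$ with $Z\in\mathcal Z$, $\|Y\|\le C_2$ and $\|Y'Y-\Omega\|\le\eta$. For any function $\Xi$ of the pair and independent standard Gaussian matrices $\Gamma,\xi,g$,*
$$
E\max\{\langle\Gamma,YZ'\rangle+\Xi\}\le E\max\{\sqrt T\langle\xi,Y\rangle+\langle g,Z\Omega^{1/2}\rangle+\Xi\}+\delta T.
$$

*Proof.* Replace the maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$, with $\beta=3C_2/\delta$. Interpolate between the left and right Gaussian processes with weights $\sqrt\theta$ and $\sqrt{1-\theta}$.

Let $e_1(Z),\dots,e_n(Z)$, with $n=j+j^2$, be the columns of $Z/\sqrt T$ and their pairwise tensor products. They are orthonormal in $\mathbb R^T\oplus\mathbb R^{T\times T}$. Put $H_{ab}=\langle\zeta_a,e_b(Z)\rangle$ for independent standard Gaussian vectors $\zeta_a$. Add $\nu\sum_{a,b}x_{ab}H_{ab}$ to the exponent, where $\nu=T^{3/8}$ and the matrix $x$ is uniform on $\{\max_{a,b}|x_{ab}-1\{a=b\}|\le1/(2n)\}$. This changes the expected log-sum by $O(\nu^2)=o(T)$.

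Let $(Y_l,Z_l)$ be independent draws from the resulting Gibbs measure. Write $\mathsf E$ for the average over these draws and the Gaussian variables. The derivative in $\theta$ of the expected smoothed maximum is
$$
-\tfrac12\beta T\,\mathsf E\langle\Omega-Y_1'Y_2,\ I-Z_1'Z_2/T\rangle .
$$
The symmetric part of the first argument is within $\eta$ of $\frac12(Y_1-Y_2)'(Y_1-Y_2)$. That of the second is positive semidefinite. For small $\eta$, it therefore suffices to show that $\mathsf E(A^{12})^2\to0$, where $A^{ll'}$ is any fixed entry of $(Z_l'Z_{l'}-Z_{l'}'Z_l)/T$. All limits below hold in mean over $x$, uniformly in $\theta$.

The log-sum $\mathcal L$ is convex in $x_{ab}$. Its first two derivatives are $\nu$ times the Gibbs mean and $\nu^2$ times the Gibbs variance of $H_{ab}$. Gaussian integration by parts gives $|E\mathcal L'|\le C\nu^2$, so the expected Gibbs variance is bounded on average. Gaussian concentration gives $E|\mathcal L-E\mathcal L|\le C\sqrt T$. Comparing $\mathcal L'$ with difference quotients of step $u$ bounds the average of $E|\mathcal L'-E\mathcal L'|$ by $C(u\nu^2+\sqrt T/u)$. With $u=T^{-1/8}$, we obtain $\mathsf E|H_{ab}-\mathsf EH_{ab}|=o(\nu)$.

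Put $O^{ll'}_{bc}=\langle e_b(Z_l),e_c(Z_{l'})\rangle$. For bounded $f=f(Z_1,Z_2)$, integration by parts gives
$$
\mathsf E[fH_{ab}(Z_1)]-\mathsf Ef\,\mathsf EH_{ab}=\nu\sum_cx_{ac}\big\{\mathsf E[f(O^{12}_{bc}-2O^{13}_{bc})]+\mathsf Ef\,\mathsf EO^{12}_{bc}\big\}.
$$
Since $x^{-1}$ is bounded, each brace tends to zero. Both $A^{ll'}$ and its square are linear in $O^{ll'}$. With $m_d=\mathsf E(A^{12})^d$, it follows that
$$
2\,\mathsf E[(A^{12})^{d'}(A^{13})^d]=m_{d+d'}+m_dm_{d'}+o(1),\qquad d=1,2.
$$
Odd moments vanish because $A^{21}=-A^{12}$. Taking $d=d'=1$ yields $\mathsf E(A^{12}+A^{23}+A^{31})^2=o(1)$. Therefore,
$$
m_4=\mathsf E(A^{13}-A^{12})^4+o(1)=2m_4-4m_4+3(m_4+m_2^2)+o(1),
$$
which forces $m_2\to0$. ∎

The following lemma bounds the two uses of the surplus factors jointly.

**Lemma B.3.** *Given $x>c_1$ and $C_1,\delta>0$, there is $\varepsilon>0$ such that, for every $m$, w.p.a.1,*
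$$
Q(UZ')+\frac x{2B}\sum_{i\in\mathcal I}G_i(a_iF^{0\prime}+b_iZ')\le T\{jv(x)+\delta\}.
$$
*The bound is uniform over $|\mathcal I|\le m$, $Z\in\mathcal Z$, $\|a_i\|,\|b_i\|\le C_1$, and all $U\in\mathbb R^{KN\times j}$ satisfying*
$$
U_i=0\ \ (i\in\mathcal I),\qquad\max_i\|U_i\|\le\varepsilon,\qquad\|U\|\le C_1.\tag{B.1}
$$
*For $m=0$, the sum is omitted and $E|\epsilon|<\infty$ is not needed.*

*Proof.* Put $y_i=\operatorname{diag}(\sqrt{w_kh_k})U_i$ and $Y_i=\Sigma^{1/2}y_i$. Then $Q(UZ')=\langle\mathbf S,yZ'\rangle-T\|y\|^2/2$. It suffices to prove the bound with a fixed multiple of $\delta$.

*Step 1: reduction to a mean.* Fix $\mathcal I$, and restrict to $\|Y'Y-\Omega\|\le\eta$ for $\Omega$ in a finite net. There are $O(N^m)$ such cases. In each, the left side is a sum of independent terms over $(i,t)$ whose squared ranges add to $O(T)$. By the functional Hoeffding inequality (Wainwright, 2019, Theorem 3.26), its supremum exceeds its mean by $\delta T$ with probability at most $e^{-c\delta^2T}$. It remains to bound the mean.

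Condition on the series in $\mathcal I$. The supremum then has the form $\sup_{y,Z}\{\langle\mathbf S,yZ'\rangle+\Xi(y,Z)\}$ with $\Xi$ nonrandom. Partition the values of $(y,Z/\sqrt T)$ into $e^{C_2T}$ cells of small diameter. Choose one point in each cell, and replace $\Xi$ by its supremum over the cell. By the operator norm bound, this costs at most $\delta T$. Here $C_2$ does not depend on $\varepsilon$, $\eta$ or $m$.

*Step 2: Gaussian scores.* Smooth the maximum as in Lemma B.2. Interpolate between $\mathbf S$ and a Gaussian array with the same covariance, using weights $\sqrt\theta$ and $\sqrt{1-\theta}$. Third derivatives with respect to the scores of observation $(i,t)$ are bounded by $C\beta^2$ times the Gibbs mean of $\|y_i\|^3$. A bounded change of these scores alters that mean by a bounded factor.

Apply Taylor expansion to the original scores and integration by parts to the Gaussian ones. The second-order terms cancel, so the derivative in $\theta$ is bounded in absolute value by $C_\beta T\,\mathsf E\sum_i\|y_i\|^3\le C_\beta'\varepsilon T$. For small $\varepsilon$, we may therefore replace $\langle\mathbf S,yZ'\rangle$ by $\langle\Gamma,YZ'\rangle$.

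*Step 3: separation.* Apply Lemma B.2 and undo the discretization, at a cost $C\delta T$. Then use
$$
\langle g,Z\Omega^{1/2}\rangle\le\frac x{2T}\|Z'g\|^2+\frac T{2x}(\|Y\|^2+C\eta).
$$
The terms involving $y$ now separate, and
$$
E\sup_y\Big\{\sqrt T\langle\xi,Y\rangle-\frac T2\Big(\|y\|^2-\frac{\|Y\|^2}x\Big)\Big\}\le\frac{jN}2\sum_k\frac{c_kx}{x-c_k}.\tag{B.2}
$$
If $m=0$, the remaining term is at most $x\|g\|^2/2$, whose mean is $jxT/2$.

In general, write $\|Z'g\|^2/T=\sum_t(\|g_t\|^2-\|g_t-b_0'Z_t\|^2)$, where $g_t,Z_t$ denote rows and $b_0=Z'g/T$. We have $\|b_0\|^2\le2j$ outside an event of exponentially small probability. The remaining terms are then at most $\frac{x}{2B}\sup\sum_t\mathcal G_t$, where the supremum is over $(a_i,b_i)_{i\in\mathcal I}$ and $b_0$, and
$$
\mathcal G_t=\max_{\|z\|\le R}\Big[B(\|g_t\|^2-\|g_t-b_0'z\|^2)+\sum_{i\in\mathcal I,\,k}w_k\{\rho_k(\epsilon_{it}-q_k)-\rho_k(\epsilon_{it}-q_k-a_{k,i}'f_t^0-b_{k,i}'z)\}\Big].
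$$
Remove the conditioning. Theorem 1, applied to a measurable maximizer, gives $E\mathcal G_t\le jB$. The $\mathcal G_t$ are independent. Their sizes and Lipschitz constants are at most $C(1+\|g_t\|)$ on a compact parameter set of fixed dimension. A finite net and a variance bound give $E\sup\sum_t\mathcal G_t\le jBT+o(T)$. Adding (B.2) proves the lemma. ∎

**Proof of Theorem 2.** *Geometry of a minimizer.* Let $\hat\Theta=\Theta^0+\hat\Delta$ be a minimizer with $\ell\in[r,s]$ factors and factor space $\hat V$. Since $G(\hat\Delta)\ge0$, Lemma B.1(a) gives $\|\hat\Delta\|^2\le CT$ w.p.a.1. With $\mathcal E=(I-P_{\hat V})F^0$, we have the orthogonal decomposition
$$
\hat\Delta=\hat\Delta P_{\hat V}-\Lambda^0\mathcal E'.\tag{B.3}
$$
Assumption 1(b) then implies $\|\mathcal E\|\le C$. For a small $\varepsilon$, chosen after $R$ and $\delta$, define
$$
\mathcal I=\{i:\|\hat\Delta_i\|>\varepsilon\sqrt T\},\qquad\mathcal T=\{t:\|\mathcal E_t\|>\varepsilon\}.
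$$
Both sets have at most $C/\varepsilon^2$ elements. By (B.3), the entries of $\hat\Delta$ outside these series and times are at most $C\varepsilon$. W.p.a.1, uniformly over $Z\in\mathcal Z$ and $U$ satisfying (B.1),
$$
\big|G(\hat\Delta+UZ')-G(\hat\Delta)-Q(\hat\Delta+UZ')+Q(\hat\Delta)\big|\le\delta T.\tag{B.4}
$$
To see this, apply Lemma B.1(b) to both arrays restricted to $\mathcal I^c\times\mathcal T^c$. The series in $\mathcal I$ contribute nothing, and the times in $\mathcal T$ contribute $O(\sum_i\|U_i\|)=O(\sqrt N)$.

*Upper bound.* Take $\ell=r+j$ and $Z=\hat Z$, so that $Z\in\mathcal Z$ and $\Theta^0Z=0$. Let $b_i=\hat\Delta_iZ/T$. Put $U_i=b_i$ for $i\notin\mathcal I$, and $U_i=0$ otherwise. Let $V_1$ be the orthogonal complement of the columns of $Z$ in $\hat V$. The array
$$
\tilde\Theta_i=\hat\Theta_iP_{V_1}=\hat\Theta_i-U_iZ'\ \ (i\notin\mathcal I),\qquad\tilde\Theta_i=\Theta_i^0P_{V_1}=\Theta^0_i-\Lambda^0_i\mathcal E'\ \ (i\in\mathcal I)
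$$
is feasible with $r$ factors. For $i\notin\mathcal I$, we have $(\hat\Delta_i-U_iZ')Z=0$, and hence $Q(\hat\Delta)-Q(\hat\Delta-UZ')=Q(UZ')$. For $i\in\mathcal I$, we have $G_i(\tilde\Theta_i-\Theta_i^0)=O(\sqrt T)$. Applying (B.4) to $-U$ gives
$$
jTD_j\le Q(UZ')+\sum_{i\in\mathcal I}G_i(\hat\Delta_i)+2\delta T.\tag{B.5}
$$
Replacing a single block $\hat\Theta_i$ by $\tilde\Theta_i$ preserves feasibility. Optimality therefore gives
$$
G_i(\hat\Delta_i)\ge-C\sqrt T,\qquad i\in\mathcal I.\tag{B.6}
$$
The spaces $V_1$ and $V_0$ have equal dimension, and $(I-P_{V_1})F^0=\mathcal E$. Thus $\|P_{V_1}-P_{V_0}\|=O(T^{-1/2})$. By (B.3), $\hat\Delta_i$ is within $O(1)$ of $a_iF^{0\prime}+b_iZ'$, where $a_i=\hat\Delta_iF^0/T$. For fixed $x>c_1$, Lemma B.3 now yields
$$
Q(UZ')+\frac x{2B}\sum_{i\in\mathcal I}G_i(\hat\Delta_i)\le T\{jv(x)+2\delta\}.\tag{B.7}
$$
Choosing $x\ge2B$ with $v(x)=\bar v$ and combining (B.5)–(B.7) proves the upper bound.

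*Lower bounds.* Now take $\ell=r$. Below we construct vectors $\xi_1,\dots,\xi_j\in\mathbb R^T$ that are i.i.d. given the data and depend on a truncation level $A$. For constants free of $R$, they satisfy
$$
\max_t|\xi_{at}|\le C_A,\qquad\|\xi_a\|^2\ge c_AT\ \text{ w.p.a.1},\qquad\|E[\xi_a\xi_a'\mid X]\|_{\rm op}=O_p(1).\tag{B.8}
$$
The last property makes $\hat\Delta\xi_a$, $\hat F'\xi_a$ and $\xi_a'\xi_b$ for $a\ne b$ all $O_p(\sqrt T)$.

Set the coordinates in $\mathcal T$ to zero. On the remaining coordinates, apply Gram–Schmidt orthogonalization against $\hat F$ and among the $\xi_a$. This produces $Z$ with $Z'Z=TI_j$ and $\hat F'Z=0$. It vanishes on $\mathcal T$, its entries are bounded by some $C_A'$ w.p.a.1, and its columns are within $O_p(1)$ of $\sqrt T\xi_a/\|\xi_a\|$.

The space $\hat V$ is spanned by $F^0-\mathcal E$, whose normalized Gram matrix tends to $I_r$. Hence $T(P_{\hat V})_{tt}$ is bounded outside $\mathcal T$ by a constant free of $R$. For large $R$, the columns of $Z$ can therefore be appended to $\hat V$.

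The constructions also provide a set $\mathcal J$ of at most $j$ series such that $\max_{i\notin\mathcal J}\|\mathbf S_iZ\|=O_p(\sqrt{T\log T})$. Put $U_i=\operatorname{diag}(w_kh_k)^{-1/2}\mathbf S_iZ/T$ for $i\notin\mathcal I\cup\mathcal J$, and $U_i=0$ otherwise. W.p.a.1, $U$ satisfies (B.1) and $\hat\Theta+UZ'$ is feasible. The cross term in $Q$ is $O(\|U\|\|\hat\Delta Z\|)=O_p(\sqrt T)$. Thus (B.4) gives
$$
G(\hat\Delta+UZ')-G(\hat\Delta)\ge\frac1{2T}\sum_{i\notin\mathcal J}\|\mathbf S_iZ\|^2-2\delta T.\tag{B.9}
$$

*(i) Principal components.* The columns of $\mathbf S$ are independent, have covariance $I_N\otimes\Sigma$, and consist of independent bounded blocks. Their quadratic forms in matrices of bounded operator norm thus have variance $O(N)$. By Bai and Zhou (2008, Theorem 1.1), the spectral distribution of $\mathbf S\mathbf S'/T$ converges to the generalized Marchenko–Pastur law with ratio $K\gamma$ and population spectrum $K^{-1}\sum_k\delta_{c_k}$. The upper edge of this law is $2v_{\rm pc}$ (Silverstein and Choi, 1995).

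Hence, for some $\alpha>0$, w.p.a.1 at least $\lceil\alpha T\rceil$ eigenvalues of $\mathbf S'\mathbf S/T$ exceed $2v_{\rm pc}-\delta$. Let $P$ project onto that many leading eigenvectors. Put $\xi_a=[\alpha^{-1/2}Pg_a]_A$, where the $g_a\sim N(0,I_T)$ are independent and $[\cdot]_A$ clips each coordinate to $[-A,A]$.

Before clipping, the squared norm is $T+o_p(T)$ and each coordinate has variance at most $1/\alpha$. By Gaussian concentration, clipping changes the vector by at most $\eta_A\sqrt T$ w.p.a.1, where $\eta_A\to0$ as $A\to\infty$. For any unit vector $e$, $e'\xi_a$ is an odd, $\alpha^{-1/2}$-Lipschitz function of $g_a$, so it is centered and sub-Gaussian. This verifies (B.8) and the bound on $\|\mathbf S_iZ\|$ with $\mathcal J=\emptyset$. For large $A$, the right side of (B.9) is at least $jT(v_{\rm pc}-3\delta)$.

*(ii) Copies.* Draw $I_1,\dots,I_j$ independently and uniformly from $\{1,\dots,N\}$, and let $\mathcal J$ be the set they form. W.p.a.1, they are distinct and lie outside $\mathcal I$. Put $\xi_{at}=[\epsilon_{I_at}]_A-E[\epsilon]_A$. The operator norm bound for the matrix of centered clipped errors gives (B.8). The other series are independent of these vectors. Hoeffding's inequality therefore gives the bound on $\|\mathbf S_iZ\|$, and the law of large numbers gives
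$$
\frac1{2T}\sum_{i\notin\mathcal J}\|\mathbf S_iZ\|^2=\frac{jN}2\operatorname{tr}\Sigma+o_p(T).
$$
By Assumption 1(c), $(\mu_{I_at}+E[\epsilon]_A)_t$ lies in $V_0$. Thus $(\mu_{I_at}+[\epsilon_{I_at}]_A)_t$ is within $O_p(1)$ of the enlarged factor space. Use its projection as the fit of series $I_a$ at every level, which is feasible for large $R$. The previous gain of this series was at most $C\varepsilon T$. For $A>\max_k|q_k|$, its new gain is
$$
T\sum_kw_kE\rho_k([\epsilon]_A-q_k)+o_p(T).
$$
The sum increases to $L$ as $A\to\infty$. Together with (B.9), this proves the lower bound $v_{\rm copy}$, including the case $L=\infty$. ∎

## C Proof of Theorems 3 and 4

**Proof of Theorem 3.** We use the notation of the upper bound above, and write $G_{\mathcal I}=\sum_{i\in\mathcal I}G_i(\hat\Delta_i)$.

(a) Since $\gamma>\gamma_1$, the minimizer $x^*$ of $v$ exceeds $2B$. Theorem 2 and (B.5) give $Q(U\hat Z')+G_{\mathcal I}\ge jT(v_{\rm pc}-3\delta)$. Subtracting this from (B.7) at $x^*$ yields $G_{\mathcal I}\le C\delta T$, with $C$ free of $R$ and $\delta$. By (B.6), a bound of the same form holds for each $i\in\mathcal I$. Every other series gains at most $C\varepsilon T$. This proves the claim about $\mathcal H$.

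It also follows that $Q(U\hat Z')\ge T(jv_{\rm pc}-C\delta)$. By orthogonality, $Q(U\hat Z')$ is a sum of one term for each column. Each term is at most $T(v_{\rm pc}+\delta)$, by Lemma B.3 with $j=1$ and $m=0$. Hence each is at least $T(v_{\rm pc}-C\delta)$. The $a$th term is also at most $\|\mathbf S\hat Z_a\|^2/(2T)$, and rescaling $\delta$ proves (a).

(b) Lemma B.3 with $m=0$ gives $Q(U\hat Z')\le T(jv_{\rm pc}+\delta)$. For small $\delta$, Theorem 2 and (B.5) then imply $G_{\mathcal I}\ge cT$ w.p.a.1. None of these steps requires $E|\epsilon|<\infty$. Since $|\mathcal I|$ is bounded, some series has $G_i(\hat\Delta_i)\ge c'T$. The Lipschitz property of $G_i$ gives $\|\hat\Delta_i\|^2\ge c''T$. ∎

**Proof of Theorem 4.** If $\ell<r$, some direction in $V_0$ is orthogonal to the fitted factor space, so $\|\mathcal E\|^2\ge T$. By (B.3), $\|\hat\Delta\|^2\ge cNT$. Lemma B.1(a) then gives $M_\ell-M_r\ge c'>0$ w.p.a.1, and hence $P(\hat r<r)\to0$.

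The criterion at $r+j$ minus the criterion at $r$ equals $j(p-D_j)/N$. By Theorem 2, w.p.a.1 this is positive for all $j\le s-r$ when $p>\bar v$, and negative for $j=1$ when $p<\max(v_{\rm pc},v_{\rm copy})$. ∎
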